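\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lip}{\mathrm{Lip}_1(\Omega)}
\newcommand{\LL}{\mathcal{L}^{hKR}_\lambda}
\newcommand{\LW}{\widetilde{\mathcal{L}}^{hKR}_\lambda}
\DeclareMathOperator*{\smax}{smax}
\DeclareMathOperator{\diam}{diam}

\title{Proving the duality for hinge regularized optimal transport\\ using elementary calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hinge Kantorovich-Rubinstein loss is used to train 1-Lipschitz classifiers with certified robustness. The main theorem of Serrurier et al., who introduced it, says that minimizing this loss is dual to a transport problem with relaxed marginals. We give a short proof that uses no separation, minimax or duality theorem. We minimize one smooth function of finitely many variables. The minimizer defines a classifier, and the vanishing of the gradient says that the softmax weights form an admissible transport plan of nearly the same value. The plan has a density by construction, as the theorem requires. The proof works on any separable metric space, under a first moment assumption. We also correct a sign and a normalization in the original statement.
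\end{abstract}

\section{Introduction}

A small perturbation of its input can change the decision of a neural network. For a 1-Lipschitz classifier $f$, this cannot happen within distance $|f(x)|$ of the input $x$. To train such classifiers, Serrurier et al.~\cite{S} add a hinge term to the Kantorovich-Rubinstein objective. They show that the resulting hinge-KR loss has a minimizer and, in their main theorem, that its minimization is still the dual of a transport problem. Later work on the explainability of these networks builds on this interpretation~\cite{S2}.

Three kinds of argument are available for such a duality. The first is convex analysis in infinite dimension. The proof in~\cite{S} combines the Fenchel-Rockafellar theorem, the Riesz representation theorem, an interchange theorem for normal integrands and a double $c$-transform. The general theory of unbalanced transport~\cite{LMS,SW} is of this kind, and bounds on the marginal densities appear in~\cite[Example~2.7]{CPSV}. The short proofs of Kantorovich duality in~\cite{Ed} and~\cite{SS} also belong here, as they rest on the Hahn-Banach and Fenchel-Moreau theorems. The second kind is a reduction to another duality theorem. One can write the hinge as a maximum over weights, apply a minimax theorem and invoke Kantorovich-Rubinstein duality. One can also discretize and invoke linear programming duality, as is done for balanced transport in~\cite[Section~7.5]{MF}. The third kind is penalization. For capacity constrained transport, Korman, McCann and Seis~\cite{KMS} avoid separation by penalizing the marginal constraints, and then restore these constraints by weak compactness.

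In this paper we construct a classifier and a plan together, from a critical point of one function on $\R^n$. Beyond basic integration, we use two facts: a continuous coercive function on $\R^n$ has a minimum, and the gradient of a differentiable function vanishes at a minimum. No limit of plans or of classifiers is taken in the proof of duality.

The ingredients have precedents. Our function is a variant of the smoothed semi-discrete objective of Genevay et al.~\cite{GCPB}, who treat balanced transport and derive their objective from Fenchel-Rockafellar duality. Unsmoothed versions are in~\cite{AHA} and, for unbalanced transport, in~\cite{BSW}. Gangbo~\cite{G} obtains a transport from the first variation of the dual problem. Log-sum-exp replaces separation in the proof of Gordan's theorem in~\cite[Section~2.2]{BL}. Spreading mass over the cells of a partition is the block approximation of~\cite{CDPS}. Our contribution is to assemble these ideas into a direct proof, with a single softmax over both the destination of a point and the slope of the hinge.

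Section~\ref{sec:setting} recalls the loss and shows on toy examples why the original statement needs a correction. Section~\ref{sec:main} states the theorems and explains the construction. The complete proofs are in the appendix.

\section{Hinge-KR loss and original statement}
\label{sec:setting}

Let $\Omega$ be a separable metric space, with distance written $|x-z|$, and let $\Lip$ be the set of its 1-Lipschitz real functions. Let $(X,Y)$ be a random pair in $\Omega\times\{-1,1\}$ with $p=\mathbb{P}(Y=1)\in(0,1)$, and let $P_\pm$ be the law of $X$ given $Y=\pm1$. We assume throughout that $P_+$ and $P_-$ have finite first moments, so that Lipschitz functions are integrable. This covers the setting of~\cite{S}, where $\Omega$ is a compact subset of $\R^d$. For $\lambda>0$, the hinge-KR loss is
\begin{equation}\label{eq:loss}
\LL(f)=\int f\,dP_- -\int f\,dP_+ +\lambda\,\E\big(1-Yf(X)\big)_+ .
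\end{equation}

Given intervals $I_\pm=[a_\pm,b_\pm]\subset(0,\infty)$, we denote by $\Pi(I_+,I_-)$ the set of positive measures $\pi$ on $\Omega\times\Omega$, with marginals $\pi_x$ and $\pi_z$, such that
\[
\pi\ll P_+\otimes P_-,\qquad
\frac{d\pi_x}{dP_+}\in I_+\quad P_+\text{-a.e.},\qquad
\frac{d\pi_z}{dP_-}\in I_-\quad P_-\text{-a.e.}
\]
Set $\Pi^p_\lambda=\Pi\big([p,p(1+\lambda)],[1-p,(1-p)(1+\lambda)]\big)$. As printed, Theorem~2 of~\cite{S} equates $\sup_f-\LL(f)$ with
\begin{equation}\label{eq:printed}
\inf_{\pi\in\Pi^p_\lambda}\int|x-z|\,d\pi+\big[\pi_x(\Omega)+\pi_z(\Omega)-1\big].
\end{equation}
This cannot hold literally. Take $\Omega=[-1,1]$, $p=\frac12$ and Dirac classes, so that a plan is a single atom of mass $M\in[\frac12,\frac{1+\lambda}2]$.
\begin{itemize}
\item \textbf{Sign.} If $P_+=P_-=\delta_0$, the supremum is $-\lambda$, while \eqref{eq:printed} is $\min_M(2M-1)=0$. Reversing the sign of the bracket repairs this example.
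\item \textbf{Normalization.} If $P_\pm=\delta_{\pm1}$, the supremum is $2$, attained at $f(x)=x$, while \eqref{eq:printed} is $1$ with either sign. The set $\Pi^p_\lambda$ weights the classes by their priors, and the linear part of \eqref{eq:loss} does not.
\end{itemize}
Once the sign is fixed, one can keep the loss and adjust the intervals. Alternatively, one can keep $\Pi^p_\lambda$ and use the prior-weighted loss
\[
\LW(f)=\E\big[-Yf(X)+\lambda\big(1-Yf(X)\big)_+\big].
\]
We prove both versions.

\section{Hinge regularized Kantorovich-Rubinstein duality}
\label{sec:main}

\subsection{Existence and primal transportation problem}

The first result is Theorem~1 of~\cite{S}, with a nonnegative term removed from its bound. We include it for completeness. The proof of duality does not use it.

\begin{Theorem}[Existence]\label{th:exist}
For every $\lambda>0$, the loss $\LL$ attains its minimum on $\Lip$. If $\Omega$ is bounded, every minimizer satisfies $\|f^*\|_\infty\le 1+\diam(\Omega)$.
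\end{Theorem}

\begin{Theorem}[Duality]\label{th:dual}
Let $\lambda>0$ and $\Pi=\Pi\big([1,1+\lambda p],[1,1+\lambda(1-p)]\big)$. Then
\begin{align}
\sup_{f\in\Lip}-\LL(f)&=\inf_{\pi\in\Pi}\ \int|x-z|\,d\pi-\pi_x(\Omega)-\pi_z(\Omega)+2,\label{eq:d1}\\
\sup_{f\in\Lip}-\LW(f)&=\inf_{\pi\in\Pi^p_\lambda}\int|x-z|\,d\pi-\pi_x(\Omega)-\pi_z(\Omega)+1.\label{eq:d2}
\end{align}
Both sides of \eqref{eq:d2} are $+\infty$ when $\Pi^p_\lambda$ is empty.
\end{Theorem}

Both forms can be traced in the appendix of~\cite{S}. The proof of Proposition~2 there uses \eqref{eq:d1}, with $p=\frac12$ and a rescaled distance. The marginal penalties chosen in the proof of Theorem~2 there give the right-hand side of \eqref{eq:d2}.

\subsection{Classifier and transport plan}

The proof starts from the remark that the loss of an example is, up to a constant, the larger of two linear functions of $1-yf(x)$. Their two slopes are the bounds on the corresponding marginal density. We choose prototypes $z_1,\dots,z_n$ for the negative class and consider the nearest-prototype classifiers
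\[
f(x)=\min_j\big(v_j+|x-z_j|\big)-1,\qquad v\in\R^n .
\]
They are 1-Lipschitz for every $v$, so no constraint is left. The loss of a positive example becomes a maximum over pairs (slope, prototype), and we replace it by a soft maximum. Its derivative in $v_j$, with the sign changed, is the mass that this example sends to $z_j$. The total mass it sends is an average of slopes, which gives the first marginal constraint. At a minimizer of the smoothed loss, the equation in $v_j$ says that the mass received at $z_j$, relative to the mass of its cell, is also an average of slopes. This gives the second constraint.

The resulting plan is exactly admissible, and optimal up to the explicit error \eqref{eq:gap}. Some error is unavoidable, because the infimum in \eqref{eq:d1} need not be attained. Indeed, let $p=\frac12$ and let $P_+=P_-$ be uniform on $[0,1]$. The left-hand side of \eqref{eq:d1} is $-\lambda$. An admissible plan has mass between $1$ and $1+\lambda/2$ and does not charge the diagonal, so its value is strictly larger than $-\lambda$.

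This example also shows why the arguments that produce an optimal measure, including the Fenchel-Rockafellar argument of~\cite{S}, need a further approximation to meet the condition $\pi\ll P_+\otimes P_-$. Here the prototypes serve two purposes: they make the problem finite dimensional, and they give the plan a density.

\section{Conclusion and future works}

The duality for the hinge-KR loss follows from the first-order condition of a smooth unconstrained problem in finite dimension. The proof needs no compactness of $\Omega$, and it yields the classical Kantorovich-Rubinstein formula as a by-product. Since the plan is made of derivatives of the smoothed loss, it can be computed by backpropagation. It would be interesting to test whether such plans give useful bounds on the suboptimality of trained Lipschitz networks.

\appendix
\section{Proofs of the theorems}

\subsection{Proof of Theorem~\ref{th:exist}}

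Fix $o\in\Omega$ and let $D=\int|x-o|\,d(P_++P_-)$. Comparing $f\in\Lip$ with the constant $f(o)$ gives
\[
\LL(f)\ge\lambda\min(p,1-p)\,|f(o)|-(1+\lambda)D .
\]
A minimizing sequence is therefore bounded at $o$, and so dominated by $C+|\cdot-o|$ for some $C$. A diagonal subsequence converges on a countable dense set, hence everywhere by the Lipschitz bound. Its limit is in $\Lip$ and is a minimizer, by dominated convergence.

Suppose that a minimizer $f^*$ takes a value $1+\diam(\Omega)+\theta$ with $\theta>0$. Then $f^*\ge1+\theta$ everywhere, and $\LL(f^*-\theta)=\LL(f^*)-\lambda(1-p)\theta$, a contradiction. The lower bound is symmetric.\qed

\subsection{Proof of Theorem~\ref{th:dual}}
\label{app:main}

Let $I_\pm=[a_\pm,b_\pm]$ with $0<a_\pm<b_\pm$. Put $g(x,z)=2-|x-z|$ and
\[
H_\pm(u)=\max(a_\pm u,b_\pm u)=\max_{s\in I_\pm}su,\qquad
R(f)=\int H_+(1-f)\,dP_++\int H_-(1+f)\,dP_- .
\]
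Since $H_\pm(u)=a_\pm u+(b_\pm-a_\pm)u_+$, the intervals of \eqref{eq:d1} give $R=2+\LL$, and those of \eqref{eq:d2} give $R=1+\LW$. Both identities thus read
\begin{equation}\label{eq:goal}
\inf_{f\in\Lip}R(f)=\sup_{\pi\in\Pi(I_+,I_-)}\int g\,d\pi .
\end{equation}
The inequality $\ge$ holds because $f(x)-f(z)\le|x-z|$ implies
\[
\int g\,d\pi\le\int(1-f)\,d\pi_x+\int(1+f)\,d\pi_z\le R(f).
\]
For the converse, assume that the interiors of $I_+$ and $I_-$ meet. This is always so in \eqref{eq:d1}. The other case concerns only \eqref{eq:d2} and is treated in Section~\ref{app:edge}.

For $\varepsilon>0$, the soft maximum of $y_1,\dots,y_N$ is $S=\smax_k y_k=\varepsilon\log\sum_k e^{y_k/\varepsilon}$. Its \emph{weights} $\sigma_k=\partial S/\partial y_k=e^{(y_k-S)/\varepsilon}$ are positive with sum $1$, and
\begin{equation}\label{eq:smax}
\max_k y_k\le S\le\sum_k\sigma_ky_k+\varepsilon\log N .
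\end{equation}
The second inequality follows from $S-\sum_k\sigma_ky_k=\varepsilon\sum_k\sigma_k\log(1/\sigma_k)$ and the concavity of the logarithm.

\medskip\noindent\textbf{Step 1} (Prototypes).
Choose points $z_1,\dots,z_n$ and disjoint Borel sets $A_1,\dots,A_n$, whose masses $q_j=P_-(A_j)$ are positive with sum $1$, so that
\[
\Delta=\sum_j\int_{A_j}|z-z_j|\,dP_-(z)
\]
is as small as we wish. To do so, take the Voronoi cells of the first points of a dense sequence, break ties by index, and discard the null cells with their points. Then $\Delta\to0$ as more points are taken, by dominated convergence.

\medskip\noindent\textbf{Step 2} (Minimization).
For $v\in\R^n$, let
\[
F(v)=\int\smax_{s\in\{a_+,b_+\},\ j\le n}s\big(g(x,z_j)-v_j\big)\,dP_+(x)+\sum_jq_j\smax_{t\in\{a_-,b_-\}}tv_j .
\]
The integrand is integrable and smooth in $v$, with partial derivatives bounded by $b_+$. So $F$ is $C^1$ and can be differentiated under the integral. Choose $s_0\in I_+$ and $\eta>0$ with $s_0\pm\eta\in I_-$. A maximum is at least any average, so
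\[
F(v)\ge\sum_jq_j\,s_0\Big(\int g(x,z_j)\,dP_+-v_j\Big)+\sum_jq_j\big(s_0v_j+\eta|v_j|\big)
=\text{const}+\eta\sum_jq_j|v_j| .
\]
Hence $F$ attains its minimum. From now on, $v$ is a minimizer.

\medskip\noindent\textbf{Step 3} (The plan).
Let $\sigma_{s,j}(x)$ and $\tau_{t,j}$ be the weights of the soft maxima in $F(v)$, and put
\[
r_j(x)=\sum_s s\,\sigma_{s,j}(x)\ge0,\qquad \beta_j=\sum_t t\,\tau_{t,j}.
\]
Then $\sum_jr_j(x)\in I_+$ and $\beta_j\in I_-$, since they are averages of the endpoints. The equation $\partial F/\partial v_j=0$ reads
\begin{equation}\label{eq:crit}
\int r_j\,dP_+=q_j\beta_j .
\end{equation}
Define
\[
d\pi(x,z)=\sum_j\frac{r_j(x)\,\mathbf{1}_{A_j}(z)}{q_j}\,dP_+(x)\,dP_-(z).
\]
Its first marginal has density $\sum_jr_j$. By \eqref{eq:crit}, its second marginal has density $\beta_j$ on $A_j$. Thus $\pi\in\Pi(I_+,I_-)$.

\medskip\noindent\textbf{Step 4} (The classifier).
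The function $f(x)=\min_j(v_j+|x-z_j|)-1$ is 1-Lipschitz and satisfies
\[
1-f(x)=\max_j\big(g(x,z_j)-v_j\big),\qquad 1+f(z)\le v_j+|z-z_j| .
\]
The functions $H_\pm$ are increasing with slopes at most $b_\pm$. Therefore
\begin{align*}
R(f)&\le\int\max_{s,j}s\big(g(x,z_j)-v_j\big)\,dP_++\sum_jq_j\max_t tv_j+b_-\Delta\\
&\le\sum_j\int r_j(x)\big(g(x,z_j)-v_j\big)\,dP_++\sum_jq_j\beta_jv_j+b_-\Delta+\varepsilon\log(4n)&&\text{by \eqref{eq:smax}}\\
&=\sum_j\int r_j(x)\,g(x,z_j)\,dP_++b_-\Delta+\varepsilon\log(4n)&&\text{by \eqref{eq:crit}},
\end{align*}
where \eqref{eq:smax} was used with $N=2n$ and with $N=2$. The last sum equals $\sum_j\int_{\Omega\times A_j}g(x,z_j)\,d\pi$. Since $g(x,z_j)\le g(x,z)+|z-z_j|$ and $\pi_z\le b_-P_-$, we obtain
\begin{equation}\label{eq:gap}
R(f)\le\int g\,d\pi+2b_-\Delta+\varepsilon\log(4n).
\end{equation}
Choosing first $\Delta$ small, and then $\varepsilon$ small, proves \eqref{eq:goal}.\qed

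\subsection{Remaining case for the prior-weighted loss}
\label{app:edge}

Suppose that the interiors of $I_+$ and $I_-$ are disjoint. Exchanging the classes and the sign of $f$ if necessary, we may assume $b_-\le a_+$. For $f\in\Lip$ and constants $c\to+\infty$, dominated convergence gives
\begin{equation}\label{eq:shift}
R(f+c)=a_+\int(1-f)\,dP_++b_-\int(1+f)\,dP_--(a_+-b_-)\,c+o(1).
\end{equation}
If $b_-<a_+$, then $\inf R=-\infty$. There is also no plan, since its total mass would lie in $I_+\cap I_-$. Both sides of \eqref{eq:goal} are then $-\infty$.

If $b_-=a_+=s$, then \eqref{eq:shift} gives $\inf R\le\inf R_s$, where $R_s$ is the functional for the intervals $I_+=I_-=\{s\}$. Moreover $\Pi(\{s\},\{s\})\subset\Pi(I_+,I_-)$. So it suffices to prove the inequality $\le$ in \eqref{eq:goal} for $I_+=I_-=\{s\}$.

Steps 1 to 4 used the interiors only to show that $F$ has a minimizer. In the present case $F$ is unchanged when the same constant is added to all the $v_j$, so we may minimize it over the closed set $\{\min_jv_j=0\}$. On this set,
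\[
F(v)\ge s\min_k\int g(x,z_k)\,dP_++s\sum_jq_j|v_j| .
\]
Hence $F$ has a minimizer on $\R^n$, and Steps 3 and 4 apply unchanged. For $s=1$, this last case is the Kantorovich-Rubinstein formula.\qed

\end{document}
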